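# Semi-Cyclic Training Accelerates Without Convexity: Optimal Rates and a Threshold at Hölder Exponent 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

This report determines the communication complexity of federated optimization on a scale of non-convex classes. The scale starts at the Polyak–Łojasiewicz (PL) functions, for which acceleration is impossible, and every class on it contains the strongly quasi-convex functions. A class is indexed by the Hölder exponent ν of an unknown field of descent directions, which need not point to a minimizer. Let $\bar\nu=\min\{\nu,1/2\}$. For $n$ smooth devices and condition number $\kappa\gtrsim\sqrt n$, the optimal number of rounds is

$$\Theta\Big(n\cdot\min\Big\{\kappa^{\frac1{1+2\bar\nu}},\ \big(\kappa/\sqrt n\big)^{\frac1{1+\bar\nu}}\Big\}\log\frac1\epsilon\Big),$$

with a logarithmic gap only at $\nu=1/2$. Nesterov's $\sqrt\kappa$ rate therefore holds above exponent 1/2 and fails polynomially below it. The first term is attained by visiting the devices in any fixed cyclic order, with a momentum that averages past velocities at dyadic lags. The lower bound covers all randomized algorithms and all rules for selecting devices.

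## 1 Introduction

In federated learning, time zones often force the server to visit devices in a fixed cyclic order ([Eichner et al., 2019]). [Ma, 2020] showed that semi-cyclic gradient descent (SCGD) reaches error ϵ in $\mathcal O(n/\sqrt\epsilon)$ rounds, and compared this with Federated Averaging on sampled devices. That analysis uses very little convexity. The local losses may be concave, and their average $F$ only needs to be strongly quasi-convex, so that $\theta-\mathrm{proj}_{\Theta^*}(\theta)$ correlates with $\nabla F(\theta)$.

This raises two questions. What does such a direction allow the best algorithm to achieve? Does the best algorithm lose anything by following a fixed order?

The mere existence of a good direction at each point is the PL condition, under which gradient descent cannot be accelerated ([Yue et al., 2023]). However, the direction in [Ma, 2020] is also a nonexpansive function of θ. We show that regularity of this kind determines the complexity, wherever the direction points. The table gives the optimal number of rounds per constant-factor decrease of the error, for $\kappa\gtrsim\sqrt n$.

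| Descent field | One device | $n$ devices |
|---|---|---|
| $\nu=0$ (PL, known) | $\kappa$ | $\sqrt n\,\kappa$ |
| $0<\nu<1/2$ | $\kappa^{1/(1+2\nu)}$ | $n\min\{\kappa^{1/(1+2\nu)},(\kappa/\sqrt n)^{1/(1+\nu)}\}$ |
| $1/2<\nu<1$ | $\sqrt\kappa$ | $\min\{n\sqrt\kappa,(n\kappa)^{2/3}\}$ |

To our knowledge, the best earlier guarantees for the last two rows were those of the first row.

**Structure of Report** Section 2 describes the model, earlier work, the algorithm and the assumptions. Section 3 proves the upper and lower bounds from four lemmas. The two longer lemmas are proved in Appendices A and B, and Appendix C gives examples.

## 2 Setup and Related Works

The objective is

$$F(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad\theta\in\mathbb R^d,$$

where device $i$ holds $f_i$ and $F$ attains its minimum $F^*$. In one round, the server contacts one device, which evaluates $(f_i,\nabla f_i)$ at up to $E$ points. Our algorithm uses $E\le2$, and statements about the optimal number of rounds refer to a constant $E\geq2$. An ϵ-solution $\hat\theta$ satisfies $\mathbb EF(\hat\theta)-F^*\le\epsilon\,(F(\theta_{\rm init})-F^*)$.

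**PL Objectives** Gradient descent needs $\mathcal O(\kappa\log\frac1\epsilon)$ steps ([Karimi et al., 2016]), which is optimal ([Yue et al., 2023]). For finite sums, PAGE needs $\mathcal O((n+\sqrt n\kappa)\log\frac1\epsilon)$ evaluations ([Li et al., 2021]). For lower bounds, see [Bai et al., 2024] under mean-squared smoothness and [Peng et al., 2026] under individual smoothness.

**Acceleration Without Convexity** Strong quasi-convexity comes from [Necoara et al., 2019]. Acceleration is known when the gradient aims at a fixed minimizer ([Hinder et al., 2020], [Wang and Wibisono, 2023], [Hermant, 2026]; see [Fu et al., 2023] for finite sums). There are also results for aiming at the nearest minimizer, locally or under further geometric conditions ([Gupta and Wojtowytsch, 2025], [Tyurin et al., 2026]). These analyses track a distance to a minimizer, which our assumption does not control.

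**Dyadic Momentum (DM)** Algorithm 1 replaces the last velocity in Nesterov's method by an average of the velocities at lags $1,2,4,\dots$. It has two modes.

- **Semi-cyclic mode** ($B=1$): each gradient is accumulated during one pass over the devices in their given order.
- **Sampling mode** ($B>1$): a full pass is made every $B$ steps, and sampled devices update the gradient in between.

The gradient estimator is SARAH ([Nguyen et al., 2017]). The exponential step length is taken from [Even et al., 2021] and [Zhang and Cutkosky, 2024]. Momentum on several time scales appears in [Lucas et al., 2019]. Testing gradients against a changing comparator is an idea of [Cutkosky et al., 2023].

> **Algorithm 1** One phase of Dyadic Momentum
>
> Input: $y_0$, learning rate η, length $R=2^J$, period $B=2^q\le R$, and positive weights $\beta_0,\dots,\beta_J$ with sum 1. Set $v_t=0$ for $t\le0$.
>
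> For $t=1,\dots,R$:
>
> 1. Set $p_t=\sum_{k=0}^J\beta_kv_{t-2^k}$ and $\theta_t=y_{t-1}+s_tp_t$, with a fresh $s_t\sim\mathrm{Exp}(1)$.
> 2. If $B$ divides $t-1$, compute $g_t=\nabla F(\theta_t)$ in one pass. Otherwise, draw $\lceil n/B\rceil$ independent uniform devices, and let $g_t$ be $g_{t-1}$ plus their average of $\nabla f_i(\theta_t)-\nabla f_i(\theta_{t-1})$.
> 3. Set $y_t=\theta_t-\eta g_t$ and $v_t=p_t-\eta g_t$.
>
> Return $\theta_t$ with probability proportional to $\tau_t:=(R+1-t)/R$.

### 2.1 Assumptions

For $\mu>0$, define the length scale $D(\theta):=\sqrt{2(F(\theta)-F^*)/\mu}$. Fix $\nu\in[0,1)$.

**Assumption 2.1** (ν-Hölder descent field). *There is a Borel map $u:\mathbb R^d\to\mathbb R^d$ such that, for all $\theta,\theta'$,*

$$\langle\nabla F(\theta),u(\theta)\rangle\geq F(\theta)-F^*,\qquad\|u(\theta)\|\le D(\theta),\tag{1}$$

$$\|u(\theta)-u(\theta')\|\le2\max\{D(\theta),D(\theta')\}^{1-\nu}\|\theta-\theta'\|^\nu.\tag{2}$$

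The algorithm has no access to $u$. The classes shrink as ν grows. An extra factor $C\geq1$ in the two upper bounds on $u$ is absorbed by replacing μ with $\mu C^{-2/(1-\nu)}$.

Appendix C shows that $\nu=0$ is the PL condition. It also shows that the objectives of [Ma, 2020] satisfy the assumption for every ν, even after a nonlinear change of variables.

**Assumption 2.2** (Smooth components). *Every $\nabla f_i$ is $L$-Lipschitz, and $\kappa:=L/\mu\geq1$.*

We assume neither convexity of the components nor a bound on their heterogeneity.

## 3 Main Results

Throughout, $\bar\nu=\min\{\nu,1/2\}$, and unspecified constants depend only on ν. Define

$$T_{\rm cyc}:=n\,\kappa^{1/(1+2\bar\nu)},\qquad T_{\rm smp}:=n\,(\kappa/\sqrt n)^{1/(1+\bar\nu)}.$$

### 3.1 Main Lemmas

For random sequences indexed by $1\le t\le R$, write $[a,a']=\mathbb E\sum_t\langle a_t,a'_t\rangle$ and $\|a\|_*^2=[a,a]$. Sequences are zero outside this range. Let

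$$(\Delta_ka)_t=a_t-a_{t-2^k},\qquad(\Delta_k^\top a)_t=a_t-a_{t+2^k}.$$

These operators are adjoint, and $\Delta_J$ is the identity. Algorithm 1 satisfies

$$-\eta g=\sum_{k=0}^J\beta_k\Delta_kv.\tag{3}$$

Put $\delta_0=F(y_0)-F^*$ and $r_t=g_t-\nabla F(\theta_t)$. Put $\dot\theta_t=\theta_t-\theta_{t-1}$ for $t\geq2$, and $\dot\theta_1=0$. The first lemma controls the velocity on every time scale.

**Lemma 3.1** (Dissipation). *Under Assumption 2.2, suppose that*

$$L\eta\le\tfrac12,\qquad32L\eta\sqrt{B(B-1)/n}\le\sqrt{\beta_q\beta_J}.\tag{4}$$

*Then $\mathcal E:=\sum_k\beta_k\|\Delta_kv\|_*^2\le8\eta\delta_0$. Moreover,*

$$\|\dot\theta\|_*\le4\|v\|_*,\qquad\eta\|r\|_*\le\tfrac18\sqrt{\beta_q\mathcal E},\qquad\sum_t(\mathbb EF(\theta_t)-F^*)\le6R\delta_0.$$

*Proof.* The proof is given in Appendix A. □

**Lemma 3.2** (Summation by parts). *Let $\hat\beta_k=\sum_{\ell\le k}2^{\ell-k}\beta_\ell$. Every square-integrable sequence $a$ satisfies*

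$$\eta\,|[g,a]|\le\sum_{k=0}^J\hat\beta_k\|\Delta_kv\|_*\|\Delta_k^\top a\|_*.$$

*Proof.* For $k<J$ we have $\Delta_k=\frac12\Delta_k^2+\frac12\Delta_{k+1}$, and $\Delta_J=\Delta_J^2$. Iteration gives

$$\Delta_\ell=\sum_{k=\ell}^{J-1}2^{\ell-k-1}\Delta_k^2+2^{\ell-J}\Delta_J^2.$$

By (3), $-\eta g=\sum_kc_k\Delta_k^2v$ with $0\le c_k\le\hat\beta_k$. Move one factor $\Delta_k$ onto $a$ and apply Cauchy–Schwarz. □

*Remark.* The identity is the one behind Marchaud's inequality ([DeVore and Lorentz, 1993]). It lets $v$ and $a$ share one derivative equally, which is the source of the threshold 1/2.

We now choose the weights. With $\gamma=|\nu-\frac12|$, set

$$\pi_k=2^{-\gamma\,\mathrm{dist}(k,\{0,q,J\})},\qquad\beta_k\propto4^{\bar\nu(J-k)}\pi_k,\qquad Z=\sum_{j=0}^J2^{-\gamma j}.\tag{5}$$

**Lemma 3.3** (Weights). *We have $\beta_J\le R^{-2\bar\nu}$, $\beta_q/\beta_J=(R/B)^{2\bar\nu}$, and*

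$$\Gamma:=\frac1{\beta_J}\sum_{k=0}^J\frac{\hat\beta_k^2}{\beta_k}4^{-\nu(J-k)}\le16Z^3.$$

*Proof.* The first two claims follow from $\pi_0=\pi_q=\pi_J=1$ and $\beta_0\le1$. Note that $\sum_k\pi_k\le4Z$.

If $\nu\le1/2$, then $\pi_\ell\le2^{\gamma(k-\ell)}\pi_k$ gives $2^{\ell-k}\beta_\ell\le2^{-\gamma(k-\ell)}\beta_k$ for $\ell\le k$. Hence $\hat\beta_k\le Z\beta_k$ and $\Gamma\le Z^2\sum_k\pi_k$.

If $\nu>1/2$, then $\hat\beta_k\le4Z\,2^{J-k}\beta_J$ and $\beta_k\geq2^{(1-\gamma)(J-k)}\beta_J$. The $k$-th term of Γ is therefore at most $16Z^22^{-\gamma(J-k)}$. □

**Lemma 3.4** (Hard instances). *There are constants $\mu_0,C>0$ such that, for all integers $n\geq1$, $m\geq8$ and $Q\geq0$, some distribution over instances has the following properties.*

1. *Assumption 2.1 holds with $\mu_0$, $F^*=0$, and $0<F(0)\le C$.*
2. *Each $\nabla f_i$ is $C(m^{1+2\bar\nu}+\sqrt n\,m^{1+\bar\nu})$-Lipschitz.*
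3. *Every randomized algorithm making $Q$ evaluations has $\mathbb EF(\hat\theta)\geq4^{-64Q/(nm)}$.*

*Proof.* The proof is given in Appendix B. □

### 3.2 Upper Bound with Constant Learning Rate

Use the weights (5), and set

$$A=(2^{21}Z^3)^{1/(1-\nu)},\qquad\eta=\frac{A\beta_J}{\mu R}.$$

Let $R$ be the least power of two with $R^{1+2\bar\nu}\geq2A\kappa$. In sampling mode, let $N\geq1$ be the least power of two with $N^{1+\bar\nu}\geq32A\kappa/\sqrt n$, and take $B=\max\{1,R/N\}$.

**Theorem 3.5.** *Under Assumptions 2.1 and 2.2, each phase of Algorithm 1 halves the expected error. For $\nu\neq1/2$, repeating phases gives an ϵ-solution in*

- *$\mathcal O(T_{\rm cyc}\log\frac1\epsilon)$ rounds in semi-cyclic mode, for every device order;*
- *$\mathcal O((n+T_{\rm smp})\log\frac1\epsilon)$ rounds in sampling mode.*

*For $\nu=1/2$, both bounds hold with an extra factor $\log^4(2\kappa)$.*

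*Proof.* By Lemma 3.3, $L\eta\le A\kappa R^{-1-2\bar\nu}\le1/2$. The second condition in (4) is trivial if $B=1$. Otherwise $B=R/N$, and

$$\frac{32L\eta B}{\sqrt n}=\frac{32A\kappa}{N\sqrt n}\beta_J\le N^{\bar\nu}\beta_J=\sqrt{\beta_q\beta_J}.$$

So Lemma 3.1 applies. With $D_0=D(y_0)$, it gives

$$\|v\|_*^2\le\mathcal E/\beta_J\le4AD_0^2/R.$$

We first bound the variation of $u_t:=u(\theta_t)$. Fix $k$, write $t'=\max\{t-2^k,1\}$, and note that $\theta_1=y_0$. By Lemma 3.1,

$$\sum_t\mathbb E\max\{D(\theta_t),D(\theta_{t'})\}^2\le13RD_0^2,$$

$$\sum_t\mathbb E\|\theta_t-\theta_{t'}\|^2\le4^k\|\dot\theta\|_*^2\le64A\,4^{k-J}RD_0^2.$$

Put $X=A^{\nu/2}\sqrt R\,D_0$. Then (2) and Hölder's inequality give

$$U_k:=\Big(\sum_t\mathbb E\|u_t-u_{t'}\|^2\Big)^{1/2}\le16\cdot2^{-\nu(J-k)}X.$$

Also $\|u\|_*^2\le6RD_0^2$ and $|\tau_t-\tau_{t+2^k}|\le2^{k-J}$. Therefore

$$\|\Delta_k^\top(\tau u)\|_*\le2^{k-J}\|u\|_*+U_k\le19\cdot2^{-\nu(J-k)}X.$$

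Lemma 3.2 and Cauchy–Schwarz over $k$ now yield

$$\eta|[g,\tau u]|\le19X\sqrt{\mathcal E\beta_J\Gamma}.$$

Next, $r_t$ is a martingale started from zero at the last full pass. The vector $u_{\max\{t-B,1\}}$ is determined by that time, so it may be subtracted from $u_t$ in $[r,\tau u]$. Using $\hat\beta_q\geq\beta_q$, we get

$$\eta|[r,\tau u]|\le\eta\|r\|_*U_q\le2X\sqrt{\mathcal E\beta_J\Gamma}.$$

Combine the last two bounds with (1), $\mathcal E\le8\eta\delta_0$ and $\beta_J=\eta\mu R/A$:

$$\eta\sum_t\tau_t(\mathbb EF(\theta_t)-F^*)\le\eta[g-r,\tau u]\le84\,\eta R\delta_0\sqrt\Gamma\,A^{(\nu-1)/2}.$$

Since $\sum_t\tau_t\geq R/2$ and $\Gamma\le16Z^3$, the output has expected error at most $672\cdot2^{-21/2}\delta_0<\delta_0/2$.

A phase costs $nR$ rounds in semi-cyclic mode and at most $2nN+R$ rounds in sampling mode. If $\nu\ne1/2$, then $A$ is bounded, and both counts follow because $\kappa^{1/(1+2\bar\nu)}\le T_{\rm smp}$. If $\nu=1/2$, then $A=\mathcal O((J+1)^6)$. This multiplies the bound on $R$ by $\mathcal O(\log^3(2\kappa))$ and the bound on $N$ by $\mathcal O(\log^4(2\kappa))$. □

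**Heterogeneity of Data Distribution** The local gradients at the minimizers do not enter the bound. For the objectives of [Ma, 2020], take $\nu=3/4$. The same cyclic access then gives $\mathcal O(n\sqrt\kappa\log\frac1\epsilon)$ rounds in place of $\mathcal O(n/\sqrt\epsilon)$. The cost relative to SCGD is that the server stores past velocities.

### 3.3 Lower Bound with Arbitrary Device Selection

**Theorem 3.6.** *For every $\nu\in[0,1)$ there are $c,C>0$ with the following property. Let $\kappa\geq C\sqrt n$. For every randomized algorithm making $Q$ evaluations, at adaptively chosen devices and points, some instance satisfying Assumptions 2.1 and 2.2 has*

$$\mathbb EF(\hat\theta)-F^*\geq c\exp\Big(-\frac{CQ}{\min\{T_{\rm cyc},T_{\rm smp}\}}\Big)(F(0)-F^*)>0.$$

*Proof.* Let $m=\lfloor c_1\min\{T_{\rm cyc},T_{\rm smp}\}/n\rfloor$. For a small enough constant $c_1$, the Lipschitz constant in Lemma 3.4 is at most $\kappa\mu_0$. For a large enough $C$, the condition $\kappa\geq C\sqrt n$ gives $m\geq8$.

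Multiply those instances by $\mu/\mu_0$. They then satisfy both assumptions, with the same field $u$. The claim follows from parts 1 and 3 of the lemma by fixing an instance that is at least as hard as the average. □

**ϵ-Time Complexity** For small ϵ, Theorems 3.5 and 3.6 give the rate in the abstract, including the factor $\log\frac1\epsilon$. With one device, the optimal exponent of κ is $\max\{\frac12,\frac1{1+2\nu}\}$.

**Price of the Cyclic Order** For $\nu>0$, we have $T_{\rm cyc}\le T_{\rm smp}$ exactly when

$$\kappa\geq n^{1+1/(2\bar\nu)}.$$

In this range, no rule for selecting devices improves on the worst fixed order by more than a constant factor, or a polylogarithmic factor at $\nu=1/2$. For $\nu\geq1/2$ the condition is $\kappa\geq n^2$.

## 4 Conclusion

The main findings and their limits are as follows.

- A descent field with Hölder exponent above 1/2 suffices for Nesterov's rate. Every positive exponent gives a polynomial improvement over gradient descent.
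- Dyadic Momentum is optimal in $n$, κ and ϵ when $\kappa\gtrsim\sqrt n$ and $\nu\neq1/2$. A logarithmic gap remains at $\nu=1/2$.
- A fixed cyclic order is optimal on sufficiently ill-conditioned problems. We do not determine the best fixed-order rate for smaller κ.
- The lower bound concerns the full class of Assumption 2.1 in high dimension, and subclasses may be easier. Our constants are large, and we report no experiments.

## A Proof of Lemma 3.1

Assume $F^*=0$. All moments below are finite because gradients grow at most linearly. Until the last step, truncate all sums, including $\mathcal E$, at an arbitrary time $R'\le R$.

**Step lengths.** Shifts do not increase $\|\cdot\|_*$, so $\|p\|_*\le\|v\|_*$ and $\|\eta g\|_*\le2\|v\|_*$. Since $\dot\theta_t=s_tp_t-\eta g_{t-1}$ and $\mathbb Es_t^2=2$, we obtain $\|\dot\theta\|_*\le4\|v\|_*$.

**Estimation error.** Between full passes, $r_t$ is a martingale. Its increment at time $t$ has second moment at most $(L^2B/n)\,\mathbb E\|\dot\theta_t\|^2$, and it affects at most $B-1$ terms. By (4) and $\beta_J\|v\|_*^2\le\mathcal E$,

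$$\eta\|r\|_*\le4L\eta\sqrt{B(B-1)/n}\,\|v\|_*\le\tfrac18\sqrt{\beta_q\mathcal E}.$$

The velocity $v_{t-B}$ is determined before the last full pass, so $\mathbb E\langle r_t,v_{t-B}\rangle=0$. Hence

$$\eta|[r,v]|=\eta|[r,\Delta_qv]|\le\mathcal E/8.$$

**Energy.** Integration by parts against the exponential density gives

$$\mathbb EF(\theta_t)-\mathbb EF(y_{t-1})=\mathbb E\langle\nabla F(\theta_t),p_t\rangle.$$

Add the smoothness inequality for the step from $\theta_t$ to $y_t$, multiply by η, and sum:

$$\eta(\mathbb EF(y_{R'})-\delta_0)\le\eta[g,v]-\eta[r,v]+\tfrac{L\eta}2\|\eta g\|_*^2.$$

The identity $2\langle a-b,a\rangle=\|a-b\|^2+\|a\|^2-\|b\|^2$ shows that $[\Delta_kv,v]\geq\frac12\|\Delta_kv\|_*^2$. By (3), $\eta[g,v]\le-\mathcal E/2$. Jensen's inequality applied to (3) gives $\|\eta g\|_*^2\le\mathcal E$. Therefore

$$\eta\,\mathbb EF(y_{R'})+\mathcal E/8\le\eta\delta_0.$$

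Thus $\mathbb EF(y_t)\le\delta_0$ for every $t$, and $R'=R$ gives $\mathcal E\le8\eta\delta_0$.

Finally, smoothness and $\|\nabla F\|^2\le2LF$ imply $F(\theta_t)\le2F(y_t)+L\|\eta g_t\|^2$. Hence $\sum_t\mathbb EF(\theta_t)\le2R\delta_0+L\mathcal E\le6R\delta_0$. □

## B Proof of Lemma 3.4

The instance has a plateau that is periodic in a known coordinate $h$. Each of $m$ phases of $h$ has its own hidden descent directions, one per device. The exit from the plateau becomes visible only after a constant fraction of these $nm$ directions has been found. Notation introduced in this appendix is local to it.

### B.1 The plateau

Fix a smooth nondecreasing function χ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Set

$$c_\chi=\max\chi',\qquad K=16c_\chi+6,\qquad K_1=4K+512Kc_\chi,$$

$$\varphi(t)=\chi(2-|t|),\qquad\sigma(t)=\int_0^t\varphi.$$

Then $|\sigma|\le2$, and $\sigma(t)=t$ on $[-1,1]$.

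Let ρ be the odd function with $\rho(t)=\chi\big(1+\frac{\log t}{2K_1c_\chi}\big)$ for $t>0$. It vanishes on $[-\xi,\xi]$, where $\xi=e^{-2K_1c_\chi}$, so ρ and $|\rho|$ are smooth. Moreover,

$$\rho'\geq0,\qquad|t\rho'(t)|\le\frac1{2K_1},\qquad\varphi+|\rho|\geq1.\tag{6}$$

For $1\le j\le m$, let $t_j(h)\in[-m/2,m/2)$ be congruent to $mh-j$ modulo $m$. Define

$$a_j(h)=\varphi(t_j(h)),\qquad q_j(h)=\int_0^h\Big(ma_j(h')-\int_{\mathbb R}\varphi\Big)dh'.$$

Both functions are smooth and 1-periodic, and $|q_j|\le4$. At every $h$, at most four indices have $|t_j(h)|<2$, and some index has $a_j(h)=1$.

Take orthonormal vectors $e_0$ and $e_{j,i}$ ($j\le m$, $i\le n$) in $\mathbb R^{d'}$. For $x=(h,z)\in\mathbb R\times\mathbb R^{d'}$, put

$$\Lambda=8K\sqrt n\,m^{1+\bar\nu},\qquad z_0=\langle z,e_0\rangle,\qquad Y_{j,i}=\Lambda\langle z,e_{j,i}\rangle,\qquad\pi=\frac1{nm}\sum_{j,i}|\rho(Y_{j,i})|,$$

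and define

$$P=\frac1{nm}\sum_{j,i}\Big(a_j\sigma(Y_{j,i})+Kq_j|\rho(Y_{j,i})|+K_1\rho(Y_{j,i})\Big)+8K\chi(16\pi-1)z_0.$$

On $\|z\|\le4$ we have $|P|\le P_0:=2+36K+K_1$.

Let $b_j=a_j$ if $\nu\le1/2$, and $b_j\equiv1$ otherwise. Define a vector field $W$ by

$$\zeta(h)=\frac{Km}\Lambda\sum_{j,i}b_j(h)e_{j,i},\qquad\vartheta=\min\{1,2\|z-e_0\|\},\qquad W(x)=(\vartheta,\ e_0-z+\vartheta\zeta(h)).$$

If $\nu\le1/2$, then $\|\zeta\|\le m^{-\nu}/4$ and $\|\zeta'\|\le Cm^{1-\nu}$. Otherwise ζ is constant with norm 1/8. In both cases,

$$\|\zeta\|\le\tfrac14,\qquad\|\zeta(h)-\zeta(h')\|\le C|h-h'|^\nu.\tag{7}$$

A dot now denotes the derivative along $W$. We claim that

$$\dot P\geq1\quad\text{whenever }\|z\|\le4\text{ and }z_0\le\tfrac12.\tag{8}$$

In this region $\vartheta=1$, so $\dot h=1$, $\dot z_0=1-z_0\geq\frac12$ and $\dot Y_{j,i}=Kmb_j-Y_{j,i}$. We bound the three contributions separately.

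- The variable $h$ contributes at least
$$-8c_\chi-4K\pi+\frac Kn\sum_{j,i}a_j|\rho(Y_{j,i})|.$$
- By the choice of $K_1$, we have $nm\,\partial P/\partial Y_{j,i}=a_j\varphi(Y_{j,i})+c_{j,i}\rho'(Y_{j,i})$ with $0\le c_{j,i}\le2K_1$. By (6), the variables $Y$ contribute at least
$$\frac Kn\sum_{j,i}a_j^2\varphi(Y_{j,i})-\frac8m-1.$$
- The variable $z_0$ contributes at least $4K\chi(16\pi-1)$, which is at least $4K\pi-K/2$.

Keep only an index $j$ with $a_j=1$ in the two sums, and use (6). This gives $\dot P\geq K/2-8c_\chi-2=1$, proving (8).

### B.2 The objective and its descent field

Let $H=25+2P_0$, $\lambda=\chi(\|z\|-3)$ and $o=\chi(4z_0-1)$. Define

$$G_1=\|z-e_0\|^2,\qquad G_2=25+P_0-P,\qquad G_3=H\|z\|^2,$$

$$G=\lambda G_3+(1-\lambda)\big(oG_1+(1-o)G_2\big),\qquad\bar G=\lambda G_3+(1-\lambda)H.$$

For $\|z\|\le4$ we have $G_1\le25\le G_2\le H$. For $\|z\|\geq3$ we have $G_3\geq\max\{H,G_1\}$. Thus $G_1\le G\le\bar G$.

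By (7), $\dot G_1\le-G_1$ everywhere, and $\dot G_3\le-G_3$ when $\|z\|\geq3$. Also $\dot\lambda\le0$ and $\dot o\geq0$, so both cutoffs move weight toward the smaller function. Together with (8), this gives

$$\dot G\le-G/H,\qquad\dot{\bar G}\le-\lambda G_3.\tag{9}$$

The function $\omega:=(1-\lambda)o$ satisfies $\dot\omega\geq0$.

Take $S=\lfloor64Q/(nm)\rfloor+1$ copies of this construction, called stages, each with an independent uniformly random orthonormal family. Write $\theta=(\theta^0,\dots,\theta^{S-1})$ and $x^s=(h^s,z^s)=2^s\theta^s$. A superscript $s$ on a function means its $s$-th copy evaluated at $x^s$. Set $\alpha_0=1$ and $\alpha_s=\omega^{s-1}$ for $s\geq1$, and define

$$F(\theta)=\sum_{s=0}^{S-1}4^{-s}\big(\alpha_sG^s+(1-\alpha_s)\bar G^s\big),\qquad u(\theta)=-3H^2\,(2^{-s}W^s)_s.\tag{10}$$

Then $F^*=0$, attained when $z^s=e_0^s$ for all $s$, and $25\le F(0)\le4H/3$.

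**Descent.** Let $\Sigma=\sum_s4^{-s}(\alpha_sG^s+(1-\alpha_s)\lambda^sG_3^s)$. By (9), $\dot\omega\geq0$ and $G\le\bar G$, we have $\langle\nabla F,u\rangle\geq3H\Sigma$. Also,

$$F-\Sigma\le H\sum_s4^{-s}(1-\alpha_s).$$

If every $\omega^s$ equals 1, the right side is zero. Otherwise, let $s_0$ be the first stage with $\omega^{s_0}<1$. Then $\alpha_s=1$ for $s\le s_0$, and $G^{s_0}\geq G_1^{s_0}\geq1/4$. Hence $F-\Sigma\le H4^{-s_0}/3\le\frac43H\Sigma$. In both cases, $F\le3H\Sigma\le\langle\nabla F,u\rangle$.

**Regularity.** We have $\|W\|\le4\|z-e_0\|$. For two points, put $\ell=\max\{\|z-e_0\|,\|z'-e_0\|\}$. By (7) and $\|z-z'\|\le2\ell$,

$$\|W(x)-W(x')\|\le4\|z-z'\|+C\min\{1,2\ell\}|h-h'|^\nu\le C\ell^{1-\nu}\|x-x'\|^\nu.$$

Now use $\sum_s4^{-s}G_1^s\le F$ and Hölder's inequality over the stages. This gives $\|u\|\le C\sqrt F$ and

$$\|u(\theta)-u(\theta')\|\le C(F(\theta)+F(\theta'))^{(1-\nu)/2}\|\theta-\theta'\|^\nu.$$

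Since $\nu<1$, Assumption 2.1 holds with a small constant $\mu_0$. This proves part 1.

### B.3 The devices

Define

$$N_i=\frac\Lambda{m^2}(1-\lambda)(1-o)\sum_ja_j(h)\,\sigma(m\langle z,e_{j,i}\rangle),\qquad G_{(i)}=G-N_i+\frac1n\sum_{i'}N_{i'}.$$

Let $f_i$ be given by the formula for $F$ in (10), with $G_{(i)}$ in place of $G$. The average of the $f_i$ is $F$.

At most four phases are active at any $h$. So on $\|z\|\le4$, in the variables $(h,z_0,Y)$,

$$|\partial_hP|+|\partial_{z_0}P|\le C,\qquad|\partial_h^2P|\le Cm,\qquad\|\partial_h\nabla_YP\|\le\frac C{\sqrt n},$$

$$\|\nabla_YP\|+\|\partial_{z_0}\nabla_YP\|\le\frac C{\sqrt{nm}},\qquad\|\nabla_Y^2P\|\le\frac C{nm}.$$

For the last bound, note that $\nabla_Y^2P$ is a diagonal matrix plus a bounded multiple of $\nabla_Y\pi\nabla_Y\pi^\top$. The other second derivatives vanish.

Passing from $Y$ to $z$ multiplies each $Y$-derivative by Λ. Thus the gradient and Hessian of $P$ in $x$ are at most $Cm^{1+2\bar\nu}$. The derivatives of $N_i$ of order $k\le2$ are at most $C\Lambda m^{k-2}$.

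It follows that $G_{(i)}-\bar G$ has value, gradient and Hessian bounded by $C(m^{1+2\bar\nu}+\Lambda)$. The Hessian of $\bar G$ and the first two derivatives of ω are bounded by constants. In (10), the factor $4^{-s}$ cancels the rescaling, and each block $\theta^s$ occurs in at most two terms. This proves part 2.

### B.4 What an algorithm can learn

We use the random rotation argument of [Woodworth and Srebro, 2016] and [Carmon et al., 2020], with the following rules for revealing vectors. The *current* stage is the first one that is not fully revealed.

- A query to device $i$ reveals the vectors $e_{j,i}$ of the current stage for which $|t_j(h)|<2$. There are at most four.
- After a query, if at least $nm/16$ vectors of the current stage have been revealed, all its vectors are revealed.

Each completed stage takes at least $nm/64$ queries. Hence the last stage is never completed.

Call a point *good* if, in every stage, either $\|z\|>4$ or $|\langle z,e\rangle|<\xi/\Lambda$ for all vectors $e$ not revealed before that query. This is an open condition.

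Near a good point, ω vanishes in every incomplete stage. Stages after the current one therefore contribute only $\bar G$, which involves no hidden vector. Earlier stages are fully revealed.

In the current stage, $G_{(i)}=G_3$ if $\|z\|>4$. Otherwise $o=0$ and $\pi<1/16$ nearby, so $e_0$ does not appear. Each unrevealed $Y_{j,i'}$ enters $G$ only through the term $-(1-\lambda)a_jY_{j,i'}/(nm)$, and $\frac1nN_{i'}$ cancels this term. Thus $G_{(i)}$ is a function determined by the revealed vectors, minus

$$\frac{1-\lambda}m\sum_{j:\ e_{j,i}\text{ unrevealed}}a_j(h)Y_{j,i}.$$

The value and gradient of this sum involve only the vectors that the query reveals.

Consider the oracle that answers every query by these formulas, whether or not the point is good. Its answers depend only on revealed vectors, and the indices it reveals depend only on the past. Given the past, the unrevealed vectors of each stage are therefore a uniform orthonormal family in the orthogonal complement of the revealed ones. For $\|z\|\le4$, Chebyshev's inequality gives

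$$\mathbb P\big(|\langle z,e\rangle|\geq\xi/\Lambda\big)\le\frac{16\Lambda^2}{\xi^2(d'-nm)}.$$

For large $d'$, a union bound shows that all $Q$ queries and the output are good with probability at least 1/2. On this event the run agrees, by induction, with the run on the true instance. The last stage then has $\bar G\geq G\geq25$ at the output. Hence

$$\mathbb EF(\hat\theta)\geq\tfrac{25}2\,4^{-(S-1)}\geq4^{-64Q/(nm)}.$$

This proves part 3. □

## C Examples: Objectives with a Hölder Descent Field

**PL functions.** Condition (1) implies $\|\nabla F\|^2\geq\frac\mu2(F-F^*)$. Conversely, under this inequality, $u=(F-F^*)\nabla F/\|\nabla F\|^2$ satisfies (1), with $u=0$ at minimizers. For $\nu=0$, condition (2) follows from (1).

**Strongly quasi-convex functions.** As in [Ma, 2020], suppose that the set $\Theta^*$ of minimizers is convex and that $u(\theta)=\theta-\mathrm{proj}_{\Theta^*}(\theta)$ satisfies

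$$\langle\nabla F,u\rangle\geq F-F^*+\tfrac\mu2\|u\|^2.$$

Fix θ and let $\psi(t)=F(\mathrm{proj}_{\Theta^*}(\theta)+tu(\theta))-F^*$. The projection is constant along this segment, so $(\psi(t)/t)'\geq\frac\mu2\|u(\theta)\|^2$ on $(0,1]$. Integration gives $\|u\|\le D$. Since $u$ is nonexpansive,

$$\|u(\theta)-u(\theta')\|\le\min\big\{\|\theta-\theta'\|,\ 2\max\{D(\theta),D(\theta')\}\big\}.$$

This implies (2) for every ν.

**Changes of variables.** Let $F$ and $u$ be as in the previous example. Let Φ be a $C^1$ diffeomorphism that is the identity outside a ball $\mathcal B$ and has a ν-Hölder Jacobian $M$. For $\tilde F=F\circ\Phi$, take $\tilde u=M^{-1}(u\circ\Phi)$ and $\tilde D=D\circ\Phi$. Then $\langle\nabla\tilde F,\tilde u\rangle\geq\tilde F-F^*$ and $\|\tilde u\|\le C\tilde D$. Moreover,

$$\tilde u(\theta)-\tilde u(\theta')=M(\theta)^{-1}\big(u(\Phi(\theta))-u(\Phi(\theta'))\big)+\big(M(\theta)^{-1}-M(\theta')^{-1}\big)u(\Phi(\theta')).$$

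The first term obeys (2) up to a constant because Φ is Lipschitz. The second vanishes if both points lie outside $\mathcal B$. Otherwise we may assume $\theta'\in\mathcal B$. Then $\|u(\Phi(\theta'))\|\le r^\nu\tilde D(\theta')^{1-\nu}$, where $r=\sup_{\mathcal B}\mathrm{dist}(\cdot,\Theta^*)$, so this term also obeys (2) up to a constant.

Thus $\tilde F$ satisfies Assumption 2.1 with $\mu/C$, where $C$ depends on Φ, $r$ and ν but not on κ. If $\nu>1/2$ and $\tilde F$ has $L$-smooth components, Theorem 3.5 minimizes it at the accelerated rate without access to Φ.
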